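# A Short Convergence Proof for Cross-Pollinated Particle Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Miller, Schneider, Corcoran, and Bernstein that cross-pollination with $N$ particles has root mean square error $O(N^{-1/2})$. The proof follows one centered test function through the algorithm and consists of three applications of the second moment formula for a sample mean. It needs no continuity estimate for Bayes' rule and no triangle inequality between measures. The hypotheses are unchanged, the constant is explicit, and both weighting schemes are covered at once.

## 1. Introduction

Cross-pollination is a way of merging particle estimates that were each built from one part of a data set. Every batch of particles is weighted by the likelihood of the data it has not seen, and the batches are then pooled and resampled. Miller et al. [7] describe two versions, *norming-apart* and *norming-together*. They prove that the first converges at rate $N^{-1/2}$ [7, Theorem A.3] and indicate that a similar argument handles the second. Box [2] later studied closely related estimators and showed that they are asymptotically unbiased.

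The proof in [7], the only one we know for this algorithm, follows the operator analysis of particle filters in Rebeschini and van Handel [8, §1.1] and Law et al. [6]. Each intermediate particle measure is compared with its exact counterpart. The errors are separated by triangle inequalities and carried through the weighting steps by a lemma stating that Bayes' rule is Lipschitz. We show that these comparisons can be omitted. Once the test function is centered, the quantity to be estimated at every stage is zero. A weighting step then only divides the error by a number that is bounded below.

## 2. Method

### 2.1. Objective, Notation, and Requirements

Let $P$ be a prior on $\mathbb R^n$, and let $g_1,\dots,g_M$ be the likelihoods of the $M$ parts of the data. All functions are measurable. We write
$$
\mu(f)=\int f\,d\mu,\qquad G=\prod_{k=1}^M g_k,\qquad g_{-j}=\prod_{k\ne j}g_k .
$$

The two requirements are those of [7]. First, the measurements are independent given the parameter, so the posterior is
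$$
\pi(f)=\frac{P(Gf)}{P(G)}. \tag{2.1}
$$
Second, for some $\kappa\in(0,1]$,
$$
\kappa\le g_j\le\kappa^{-1}\qquad(j=1,\dots,M). \tag{2.2}
$$

The objective is to prove $d(\pi^N,\pi)<C_M/\sqrt N$, where $\pi^N$ is the fused estimate, $C_M$ does not depend on $N$, and
$$
d(\mu,\nu)=\sup_{\|f\|_\infty\le1}\left(\mathbb E|\mu(f)-\nu(f)|^2\right)^{1/2}.
$$
Appendix A does this with $C_M=4\kappa^{-2M}$.

### 2.2. Measure Theoretic Description of the Estimates

For a possibly random probability measure $\mu$, let $S^N\mu$ be the empirical measure of $N$ points that, given $\mu$, are independent with law $\mu$. Let $L_j$ be the Bayes update $(L_j\mu)(\varphi)=\mu(g_j\varphi)/\mu(g_j)$.

Batch $j$ is produced by sampling the prior, weighting by $g_j$, and resampling:
$$
P_j^N=S^NP,\qquad \pi_{j,0}^N=S^NL_jP_j^N. \tag{2.3}
$$
Different batches need not be independent. They are weighted by the remaining likelihoods, pooled, and resampled:
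$$
\pi^{MN}(\varphi)=\frac1M\sum_{j=1}^M\frac{\pi_{j,0}^N(g_{-j}\varphi)}{b_j},\qquad \pi^N=S^N\pi^{MN}. \tag{2.4}
$$
The two versions differ only in the denominators:
$$
b_j=\pi_{j,0}^N(g_{-j})\quad\text{(norming-apart)},\qquad
b_j=\frac1M\sum_{k=1}^M\pi_{k,0}^N(g_{-k})\quad\text{(norming-together)}.
$$
These are the measures defined in [7, (2.5)–(2.8)].

### 2.3. Relation to Particle Filter Theory

Centering the test function, so that the error becomes a single ratio whose numerator estimates zero, is a standard device. It appears for self-normalized importance sampling in Agapiou et al. [1, §2.3.1], in the Feynman–Kac theory of Del Moral and Miclo [4, 5], and for particle filters in Chan and Lai [3, Lemma 4]. We borrow the device but use no result from these works.

Our contribution is to observe that, for cross-pollination, it replaces the operator argument. Since $g_jg_{-j}=G$, every batch leads back to the same vanishing integral $P\big(G(f-\pi(f))\big)$. By (2.2), the denominators never have to be compared with their limits. This is also why the choice of $b_j$ makes no difference to the proof.

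## 3. Application to Posterior Moments

The distance $d$ controls only bounded test functions, whereas one often wants posterior moments. The same proof gives
$$
\mathbb E|\pi^N(f)-\pi(f)|^2\le\frac{3\kappa^{-4M}}{N}\operatorname{Var}_\pi(f)\qquad\text{whenever }\pi(f^2)<\infty. \tag{3.1}
$$
Thus a posterior moment of order $p$ is estimated at rate $N^{-1/2}$ if the moments of order $2p$ are finite. The details follow the proof of the theorem, which does not depend on them.

## 4. Discussion

The one probabilistic fact we use is Lemma A.1 below, the elementary computation that also underlies the sampling lemma of [7]. The Lipschitz lemma, the triangle inequalities for $d$, and the comparisons with the partial posteriors $L_jP$ are all gone, and norming-together needs no separate argument.

Nothing is lost in the constant. Inserting the Lipschitz constants $2\kappa^{-2}$ for $g_j$ and $2\kappa^{-2(M-1)}$ for $g_{-j}$ into the last line of the proof in [7] gives
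$$
1+2\sqrt M\,\kappa^{-2(M-1)}\left(1+2\kappa^{-2}\right),
$$
which exceeds our $4\kappa^{-2M}$. Like the original theorem, ours does not cover likelihoods that decay to zero.

## Appendix A. Theory

**Lemma A.1.** *If $\mu$ is a possibly random probability measure and $\mathbb E\,\mu(\varphi^2)<\infty$, then*
$$
\mathbb E|(S^N\mu)(\varphi)|^2\le\mathbb E|\mu(\varphi)|^2+\frac{\mathbb E\,\mu(\varphi^2)}{N}. \tag{A.1}
$$

*Proof.* If $X_1,\dots,X_N$ are the sampled points, the square on the left is $N^{-2}\sum_{i,k}\varphi(X_i)\varphi(X_k)$. Given $\mu$, the $N(N-1)$ terms with $i\ne k$ have mean $\mu(\varphi)^2$, and the other $N$ have mean $\mu(\varphi^2)$. ∎

**Theorem A.2.** *Assume (2.1) and (2.2). For both norming-apart and norming-together, and all $M,N\ge1$,*
$$
d(\pi^N,\pi)<\frac{4\kappa^{-2M}}{\sqrt N}.
$$

*Proof.* Multiplying every $g_j$ by $\kappa$ changes none of the measures, so we may assume $\kappa^2\le g_j\le1$. Then $P_j^N(g_j)\ge\kappa^2$ and $b_j\ge\kappa^{2(M-1)}$.

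Fix $f$ with $\|f\|_\infty\le1$ and put $h=f-\pi(f)$. The error $\pi^N(f)-\pi(f)$ equals $\pi^N(h)$, and $P(Gh)=0$ by (2.1). Apply (A.1) with $(\mu,\varphi)$ equal to $(P,Gh)$, then $(L_jP_j^N,\,g_{-j}h)$, then $(\pi^{MN},h)$. In each case $|\varphi|\le2$. Substituting each line into the next gives
$$
\begin{aligned}
\mathbb E|P_j^N(Gh)|^2&\le|P(Gh)|^2+\frac4N=\frac4N,\\[4pt]
\mathbb E|\pi_{j,0}^N(g_{-j}h)|^2&\le\mathbb E\left|\frac{P_j^N(Gh)}{P_j^N(g_j)}\right|^2+\frac4N\le\kappa^{-4}\,\frac4N+\frac4N\le\frac{8\kappa^{-4}}N,\\[4pt]
\mathbb E|\pi^N(h)|^2&\le\mathbb E\left|\frac1M\sum_{j=1}^M\frac{\pi_{j,0}^N(g_{-j}h)}{b_j}\right|^2+\frac4N\le\kappa^{-4(M-1)}\,\frac{8\kappa^{-4}}N+\frac4N\le\frac{12\kappa^{-4M}}N.
\end{aligned} \tag{A.2}
$$
The last line uses that the square of an average is at most the average of the squares. Take square roots and the supremum over $f$, and note that $\sqrt{12}<4$. ∎

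**Remark (proof of (3.1)).** Keep the normalization $\kappa^2\le g_j\le1$, and assume only that $V=\pi(h^2)$ is finite. Then $\mathbb E\,P_j^N(Gh^2)=P(Gh^2)\le V$. Since sampling preserves expected integrals, the three values of $\mathbb E\,\mu(\varphi^2)$ satisfy
$$
\begin{aligned}
P(G^2h^2)&\le V,\\
\mathbb E\,(L_jP_j^N)(g_{-j}^2h^2)&\le\mathbb E\,(L_jP_j^N)(g_{-j}h^2)\le\kappa^{-2}V,\\
\mathbb E\,\pi^{MN}(h^2)&\le\frac{\kappa^{-2(M-1)}}M\sum_{j=1}^M\mathbb E\,(L_jP_j^N)(g_{-j}h^2)\le\kappa^{-2M}V.
\end{aligned}
$$
With these in place of the bound $\mathbb E\,\mu(\varphi^2)\le4$, the three lines of (A.2) end in $V/N$, $2\kappa^{-4}V/N$, and $3\kappa^{-4M}V/N$.
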